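\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\U}{\mathbb U}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf u}
\newcommand{\Fy}{F_{\mathrm y}}
\newcommand{\Fx}{F_{\mathrm x}}

\title{\LARGE\bf Exponential stability of data-driven input/output MPC:
sharp horizons and plants without finite lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study input-constrained model predictive control (MPC) without terminal conditions, based on an approximate input/output model. For Lipschitz plants whose optimal cost is bounded by a fading sum of past stage costs, a scalar recursion gives the shortest horizon that guarantees exponential stability. Every longer horizon is stabilizing under one common bound on the proportional model error, even for discontinuous models. Every shorter horizon fails for some plant, apart from at most one borderline value. For plants of lag~$\nu$ with a fixed cost bound, the threshold has order $\nu\log\nu$. The plant need not have a finite lag: under stabilizability, detectability, boundedness and regularity assumptions, finitely many noise-free input/output experiments yield a finite-lag model with which MPC converges exponentially from every state reachable from rest.
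\end{abstract}

\section{Introduction}
Model predictive control (MPC) without terminal conditions is stabilizing if the horizon is long in relation to a bound on the optimal cost~\cite{Grimm,Tuna,Rantzer}. For positive definite stage costs, tight conditions and worst-case examples are known~\cite{Gruene,GPSW}. A cost on inputs and outputs is only semi-definite, and its analysis uses cost detectability~\cite{Grimm}. The resulting horizons were shortened in~\cite[App.~A]{KMA} by finite-step observability and in~\cite{KZG} by a linear program. That program is tight for the inequalities it encodes, but it represents the past by a storage function and does not use the shift structure of an input/output system.

A model learned from data adds a prediction error. Stability survives if this error is proportional to the distance from the set point and sufficiently small~\cite{Schimperna,Kuntz,Liu}. Moldenhauer et al.~\cite{Moldenhauer} obtained an error tolerance that is uniform in the horizon. They treat state feedback, Lipschitz models and positive definite costs, and remark that an adaptation to detectable costs is possible.

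Our starting point is the main theorem of Bold, Schimperna, Worthmann and K\"ohler~\cite[Thm.~2]{Bold}, which gives exponential stability with a nonlinear autoregressive (NARX) model. There, the plant must itself be a NARX system of the same lag~$\nu$, and both plant and model must be Lipschitz. The required horizon grows like $\nu^2\log\nu$ for a fixed cost bound, and the error tolerance deteriorates with the horizon. Keeping the setting of a Lipschitz plant on an invariant set with input constraints, we strengthen this theorem in three ways.

First, we determine the worst-case stabilizing horizon. From the cost bound we compute a strictly decreasing sequence~$(\tau_k)$. The horizon~$N$ is stabilizing for sufficiently accurate models if $\tau_{N-1}<1$ (Theorem~\ref{thm:main}). If $\tau_{N-1}>1$, it fails for some plant even with an exact model (Theorem~\ref{thm:sharp}). For geometric weights on past costs, our condition reduces to that of~\cite[Thm.~3]{KZG}. The threshold for other weights, including the closed form for lag $\nu\ge2$, is new to our knowledge.

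Second, a single tolerance serves all horizons from this threshold up to infinity. The model may be discontinuous, and both model and horizon may change at every step.

Third, the plant may have infinite memory, and the lag of the model enters neither the horizon nor the tolerance. This covers state-space plants that are detectable but have no NARX representation, as can happen with a saturating sensor. Under Assumption~\ref{as:state}, we construct a stabilizing finite-lag model from finitely many input/output experiments (Theorem~\ref{thm:data}).

Section~\ref{sec:problem} describes the setting and Section~\ref{sec:stability} contains the stability results. Section~\ref{sec:data} constructs the models, Section~\ref{sec:example} evaluates the bounds, and Section~\ref{sec:conclusions} concludes.

\medskip\noindent\textbf{Notation}:
Fix positive definite weights $Q$ and $R$. For outputs $y\in\R^p$ and inputs $u\in\R^m$ we write $|y|^2=y^\top Qy$ and $|u|^2=u^\top Ru$. For $w=(y,u)$, the stage cost is $\ell(y,u)=|w|^2=|y|^2+|u|^2$. On other finite-dimensional spaces, $|\cdot|$ is the Euclidean norm. The set of integers from $a$ to $b$ is $[a:b]$. Sums without limits run over $\N=\{1,2,\dots\}$.

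\section{Problem formulation and MPC algorithm}\label{sec:problem}
The \emph{history} at time $k$ is $x(k)=(w_1,w_2,\dots)$ with $w_j=(y(k-j+1),u(k-j))$. As is customary for fading memory~\cite{BoydChua}, we use weighted norms
\[
 \|x\|_\rho^2=\sum\nolimits_j\rho^{j-1}|w_j|^2 .
\]
Fix $0<\lambda\le\eta<1$, abbreviate $\|x\|=\|x\|_\eta$, and let $X$ be the space of histories with $\|x\|<\infty$. Note that $\|x\|_\lambda\le\|x\|$. Distinct weights are needed only in Section~\ref{sec:data}.

The plant is $y(k+1)=\Fy(x(k),u(k))$ with $u(k)\in\U\subseteq\R^m$; see~\cite{ChenNurdin} for such infinite-order NARX systems. Its history evolves according to
\[
 x^+=\Fx(x,u)=\big((\Fy(x,u),u),w_1,w_2,\dots\big),
\]
so that, with $y^+=\Fy(x,u)$,
\begin{equation}\label{eq:shift}
 \|x^+\|^2=\eta\|x\|^2+\ell(y^+,u).
\end{equation}
Throughout, $\Fy$ is defined on $\Omega\times\U$, where $\Omega\subseteq X$ is invariant under $\Fx(\cdot,u)$ for all $u\in\U$. We suppose $0\in\Omega$, $0\in\U$, $\Fy(0,0)=0$, and
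\begin{equation}\label{eq:lip}
 |\Fy(x,u)-\Fy(x',u)|\le L\|x-x'\|_\lambda
\end{equation}
for all $x,x'\in\Omega$ and $u\in\U$.

The controller uses a model $\Fy^\eps$. Its history map $\Fx^\eps$ is defined like $\Fx$ and also obeys~\eqref{eq:shift}. The model has \emph{lag}~$\nu$ if it depends on $x$ only through $w_1,\dots,w_\nu$. Let $y^\eps(1),y^\eps(2),\dots$ be the outputs it predicts from $x$ under the inputs $\bu$. For $N\in\N\cup\{\infty\}$, set
\begin{align*}
 J_N^\eps(x,\bu)&=\sum\nolimits_{k=0}^{N-1}\ell(y^\eps(k+1),u(k)),\\
 V_N^\eps(x)&=\inf\nolimits_{\bu\in\U^N}J_N^\eps(x,\bu).
\end{align*}
The corresponding quantities for the plant are $J_N$ and $V_N$, with $J_0=V_0=0$. We put $V=\sup_{N\in\N}V_N$.

\begin{algorithm}[htb]
\caption{Data-driven input/output MPC}\label{alg}
At each time $k=0,1,\dots$, with $x=x(k)$:
\begin{enumerate}
\item Select a horizon $N_k\in\N\cup\{\infty\}$ and a model $\Fy^\eps$.
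\item Find $\bu\in\U^{N_k}$ with $J^\eps_{N_k}(x,\bu)\le V^\eps_{N_k}(x)+\eps\|x\|^2$.
\item Apply the first element of $\bu$ to the plant.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} includes exact minimization with a fixed horizon and model. The slack in Step~2 is allowed because minimizers need not exist for a discontinuous model.

\section{Stability analysis}\label{sec:stability}
Predicted histories may be ones that the plant cannot produce. We therefore allow them to leave $\Omega$ by a proportional amount.

\begin{assumption}[Model accuracy $\eps>0$]\label{as:model}
There are a set $\Omega^\eps$ with $\Omega\subseteq\Omega^\eps\subseteq X$, invariant under $\Fx^\eps(\cdot,u)$ for all $u\in\U$, and a map $\pi:\Omega^\eps\to\Omega$, equal to the identity on $\Omega$, such that for all $x\in\Omega^\eps$ and $u\in\U$
\begin{align*}
 \|x-\pi(x)\|_\lambda&\le\eps\|x\|,\\
 |\Fy^\eps(x,u)-\Fy(\pi(x),u)|&\le\eps(\|x\|+|u|).
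\end{align*}
\end{assumption}

For $\Omega^\eps=\Omega$, this is the usual proportional error bound. Next, we state cost controllability in a form that records the weight of each past stage.

\begin{assumption}[Cost controllability]\label{as:cost}
There is a nonincreasing sequence $g=(g_j)_{j\in\N}$, called the \emph{profile}, with $g_1>0$ and $0\le g_j\le B\lambda^{j-1}$ for some $B$, such that
\[
 V(x)\le\Gamma(x)\coloneqq\sum\nolimits_jg_j|w_j|^2\qquad\forall x\in\Omega.
\]
\end{assumption}

The setting of~\cite{Bold} is a special case. Its state $\tilde x$ is a subvector of $(w_1,\dots,w_\nu)$, so $|\tilde x|\le C\|x\|_\lambda$ for some $C$. Let $\Omega$ consist of the histories whose $\tilde x$ lies in the invariant set used there. Then~\eqref{eq:lip} holds, and the error bound of~\cite[Ass.~1]{Bold} gives Assumption~\ref{as:model} with $\Omega^\eps=\Omega$ after reparametrizing~$\eps$. The bound $V_N\le B_N|\tilde x|^2$ of~\cite[Ass.~2]{Bold} gives the profile
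\begin{equation}\label{eq:box}
 g_j=\gamma\ \ (j\le\nu),\qquad g_j=0\ \ (j>\nu),
\end{equation}
where $\gamma$ is $\sup_NB_N$ divided by the smallest eigenvalue of $\mathrm{diag}(Q,R)$. Setting the unused entries of $x(0)$ to zero turns our estimates into estimates for $\tilde x$.

Given a profile, let $\kappa_j=(g_j-g_{j+1})/(1+g_1)\ge0$ and define
\begin{equation}\label{eq:tau}
 \tau_k=\begin{cases}\big(\sum_jg_j\big)-k,&k\le0,\\[2pt]
 \sum_j\kappa_j\tau_{k-j},&k\ge1.\end{cases}
\end{equation}
The first proposition bounds the cost that a horizon of length $k$ overlooks. It extends the tail estimates of~\cite{Tuna,Rantzer,KZG} from a first-order recursion to a renewal equation.

\begin{proposition}\label{prop:tail}
The decrements $d_k=\tau_{k-1}-\tau_k$ are positive, $\tau_k\to0$ as $k\to\infty$, and
\begin{equation}\label{eq:budget}
 \tau_k=\sum\nolimits_jg_jd_{k-j+1}\qquad(k\ge0).
\end{equation}
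Under Assumption~\ref{as:cost}, for each $k\ge0$ there are $a_{k,i}\in[0,g_i]$ with $\sum_ia_{k,i}=\tau_k$ such that, for all $x\in\Omega$,
\begin{equation}\label{eq:tail}
 V(x)-V_k(x)\le A_k(x)\coloneqq\sum\nolimits_ia_{k,i}|w_i|^2 .
\end{equation}
\end{proposition}
\begin{proof}
Define $a_{k,i}=g_i+\mathbf 1_{\{i\le-k\}}$ for $k\le0$ and $a_{k,i}=\sum_j\kappa_ja_{k-j,i}$ for $k\ge1$. Then $\sum_ia_{k,i}=\tau_k$ for all $k\in\mathbb Z$. Since $\sum_{j\ge i}\kappa_j=g_i/(1+g_1)$, we have
\[
 \sum\nolimits_j\kappa_ja_{-j,i}=\frac{g_1g_i+g_i}{1+g_1}=a_{0,i}.
\]
Thus the recursions for $a_{k,i}$ and $\tau_k$ also hold at $k=0$. Subtracting consecutive instances shows by induction that $a_{k,i}$ is nonincreasing in $k$, so $a_{k,i}\le g_i$ for $k\ge0$. Likewise, $d_k=1$ for $k\le0$ and $d_k=\sum_j\kappa_jd_{k-j}>0$ for $k\ge1$. By dominated convergence, the limit of $\tau_k$ equals $g_1/(1+g_1)$ times itself, so it is zero.

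For a nonincreasing sequence $(T_k)_{k\in\mathbb Z}$, writing $g_j=(1+g_1)\sum_{i\ge j}\kappa_i$ and exchanging nonnegative sums gives
\begin{multline}\label{eq:parts}
 \sum\nolimits_jg_j(T_{k-j}-T_{k-j+1})\\
 =(1+g_1)\sum\nolimits_j\kappa_jT_{k-j}-g_1T_k .
\end{multline}
The choice $T=\tau$ proves~\eqref{eq:budget}.

Now fix $x\in\Omega$ and an input sequence $\bu$, with plant histories $x_0=x,x_1,\dots$. For $k\ge0$, put
\[
 T_k=V(x)-J_k(x,\bu),\quad T_{-k}=V(x)+\sum_{i=1}^k|w_i|^2 .
\]
The $j$-th entry of $x_k$ has cost $T_{k-j}-T_{k-j+1}$, so the left side of~\eqref{eq:parts} equals $\Gamma(x_k)$. Letting $M\to\infty$ in $V_{k+M}(x)\le J_k(x,\bu)+V_M(x_k)$ yields $T_k\le V(x_k)\le\Gamma(x_k)$. Hence $T_k\le\sum_j\kappa_jT_{k-j}$ for $k\ge1$. For $k\le0$, Assumption~\ref{as:cost} gives $T_k\le\sum_ia_{k,i}|w_i|^2$, and induction extends this to all $k$. Taking the supremum over $\bu$ proves~\eqref{eq:tail}.
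\end{proof}

We next compare model and plant. Part~(a) below is a standard estimate, cf.~\cite{Schimperna,Bold}. Part~(b) shares with~\cite{Moldenhauer} the idea of propagating errors over a bounded window only, and uses the averaging argument of~\cite{Grimm}.

\begin{proposition}\label{prop:transfer}
Let Assumptions~\ref{as:model} and~\ref{as:cost} hold, and let $\delta\in(0,1]$.

(a) Let $M\in\N$ and $\bar J>0$, and let $\eps$ be below a threshold depending only on $M,\bar J,L,\delta$. If $x\in\Omega^\eps$, $\bu\in\U^M$, and one of $J^\eps_M(x,\bu)$ and $J_M(\pi(x),\bu)$ is at most $\bar J\|x\|^2$, then the two differ by at most $\delta\|x\|^2$.

(b) If $\eps$ is below a threshold depending only on $B,L,\eta,\delta$, then
\[
 V^\eps_\infty(x)\le V(x)+\delta\|x\|^2\qquad\forall x\in\Omega.
\]
\end{proposition}
\begin{proof}
(a) Let $\hat x_k$ be the model histories from $x$, and $x_k$ the plant histories from $\pi(x)$. Put $e_k=\|\hat x_k-x_k\|_\lambda$ and $s=\|x\|+(J^\eps_M)^{1/2}$. By~\eqref{eq:shift}, $s$ bounds $\|\hat x_k\|$ and $|u(k)|$ for $k<M$. Comparing both outputs at time $k+1$ with $\Fy(\pi(\hat x_k),u(k))$ shows that they differ by at most $2\eps s+L(\eps s+e_k)$. Therefore
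\[
 e_0\le\eps s,\qquad e_{k+1}\le(1+L)e_k+(2+L)\eps s,
\]
and $e_k\le(3+2L)^k\eps s$. The outputs at time $k$ differ by at most $e_k$, so
\[
 \big|(J^\eps_M)^{1/2}-J_M^{1/2}\big|\le\eps(3+2L)^{M+1}s .
\]
Once $\eps(3+2L)^{M+1}\le\frac12$, either hypothesis implies $s\le2(1+\bar J^{1/2})\|x\|$, and the claim follows.

(b) Let $\vartheta=\delta/(8B+3)$, fix $M\ge(4B+2)/((1-\eta)\vartheta)$, and let $\eps\le1$. For $x\in\Omega^\eps\setminus\{0\}$ we have $V(\pi(x))\le B\|\pi(x)\|_\lambda^2\le4B\|x\|^2$. Choose $\bu$ with $J_M(\pi(x),\bu)\le V(\pi(x))+\frac\vartheta2\|x\|^2$. For small $\eps$, part~(a) gives
\[
 J^\eps_M(x,\bu)\le V(\pi(x))+\vartheta\|x\|^2\le(4B+1)\|x\|^2 .
\]
Summing~\eqref{eq:shift} along the prediction yields
\[
 (1-\eta)\sum\nolimits_{k=1}^M\|\hat x_k\|^2\le(4B+2)\|x\|^2 .
\]
Hence $\|\hat x_k\|^2\le\vartheta\|x\|^2$ for some $k\in[1:M]$. Stop at this $k$ and repeat the construction from $\hat x_k\in\Omega^\eps\setminus\{0\}$. Starting from $x\in\Omega\setminus\{0\}$, we obtain an infinite input sequence with model cost at most
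\[
 V(x)+\Big(\vartheta+\frac{(4B+1)\vartheta}{1-\vartheta}\Big)\|x\|^2
 \le V(x)+\delta\|x\|^2 .
\]
For $x=0$, the zero input has zero cost, since Assumption~\ref{as:model} forces $\Fy^\eps(0,0)=0$.
\end{proof}

We can now prove the main result. Following~\cite{Grimm}, we add a storage function to a value function. We use the value function $V$ of the plant, which gives a Lyapunov function common to all admissible models and horizons.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:cost} hold, let $N\in\N$ satisfy
\begin{equation}\label{eq:horizon}
 \alpha\coloneqq1-\tau_{N-1}>0,
\end{equation}
and let $\bar\alpha\in(0,\alpha)$. There is $\eps_0>0$, depending only on $N,B,L,\eta$ and $\alpha-\bar\alpha$, with the following property. Suppose that Algorithm~\ref{alg} uses, at every time $k$, a horizon $N\le N_k\le\infty$ and a model satisfying Assumption~\ref{as:model} with $\eps\le\eps_0$. Then Step~2 is always solvable, and every closed loop with $x(0)\in\Omega$ satisfies
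\begin{equation}\label{eq:decay}
 \|x(k)\|^2\le\frac{\bar B}{\alpha}
 \Big(1-\frac{(1-\eta)\bar\alpha}{\bar B}\Big)^k\|x(0)\|^2,
\end{equation}
where $\bar B=1+B/(1-\lambda)$.
\end{theorem}
\begin{proof}
Let $\delta=(1-\eta)(\alpha-\bar\alpha)/3$. Choose $\eps_0\le\delta$ so that Proposition~\ref{prop:transfer}(b) applies, and part~(a) applies with $M=N$ and $\bar J=B+2$. Step~2 is solvable because $V^\eps_{N_k}$ is finite on $\Omega$ and is attained at $x=0$.

Let $\bu$ be the sequence selected at $x=x(k)$. Then
\[
 J^\eps_N(x,\bu)\le V^\eps_\infty(x)+\eps\|x\|^2\le V(x)+2\delta\|x\|^2,
\]
and part~(a) gives $J_N(x,\bu)\le V(x)+3\delta\|x\|^2$. Let $x^+$ be the true successor and $\ell$ the true stage cost. Since $\ell+V_{N-1}(x^+)\le J_N(x,\bu)$, inequality~\eqref{eq:tail} implies
\begin{equation}\label{eq:step}
 V(x^+)\le V(x)-\ell+A_{N-1}(x^+)+3\delta\|x\|^2 .
\end{equation}
Define the storage function
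\[
 W(x)=\sum\nolimits_i\Big(\sum\nolimits_{j>i}a_{N-1,j}\Big)|w_i|^2 .
\]
The first entry of $x^+$ has cost $\ell$, and its other entries are those of $x$. Thus
\begin{equation}\label{eq:storage}
 W(x^+)+A_{N-1}(x^+)=\tau_{N-1}\ell+W(x).
\end{equation}
Put $Y=V+W+\alpha\|\cdot\|^2$. Adding~\eqref{eq:step}, \eqref{eq:storage} and $\alpha$ times~\eqref{eq:shift} cancels $\ell$ and leaves
\[
 Y(x^+)\le Y(x)-(1-\eta)\bar\alpha\|x\|^2 .
\]
Finally, $g_i+\sum_{j>i}a_{N-1,j}\le\sum_{j\ge i}g_j\le B\lambda^{i-1}/(1-\lambda)$. Hence $\alpha\|x\|^2\le Y(x)\le\bar B\|x\|^2$, and~\eqref{eq:decay} follows.
\end{proof}

Let $N^\star$ be the least $N\in\N$ satisfying~\eqref{eq:horizon}. It exists by Proposition~\ref{prop:tail} and depends only on $g$. The choice $N=N^\star$ gives one tolerance for all horizons $N_k\ge N^\star$.

If all horizons are at most $\bar N<\infty$, it suffices to impose Assumption~\ref{as:cost} on $V_{\bar N}$. The same proofs apply with $V=V_{\bar N}$, because $V_{\bar N}(x)\le J_k(x,\bu)+V_{\bar N}(x_k)$ and part~(a) with $M=\bar N$ replaces part~(b). The tolerance then depends on $\bar N$.

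Condition~\eqref{eq:horizon} is sharp. In the spirit of the worst-case examples in~\cite{Gruene}, we build a plant on which MPC keeps postponing a cost that lies just beyond its horizon.

\begin{theorem}\label{thm:sharp}
Let $g$ be a profile and let $N\in\N$ satisfy $\tau_{N-1}>1$. Take $p=2$, $m=1$, identity weights, $\U=[-1,1]$ and $\Omega=X$. There is a plant, Lipschitz in $(x,u)$ and satisfying~\eqref{eq:lip} and Assumption~\ref{as:cost} with profile $g$, for which MPC with horizon $N$, the exact model and exact minimization is not stabilizing. From some $x(0)$, every closed loop has $|y(k)|\ge1$ for all $k$.
\end{theorem}
\begin{proof}
\emph{Construction.} Choose $\omega>0$ and $u_\ast\in(0,1]$ with
\[
 1+u_\ast^2<\omega^2<\tau_{N-1}-u_\ast^2 .
\]
Take $v_0,\dots,v_N\in\R^2$ with distinct directions, $|v_k|^2=d_k$ for $k<N$, and $|v_N|=\omega$. For $k<N$, put
\[
 S_k=\sum\nolimits_{i=k+1}^N|v_i|^2=\tau_k-\tau_{N-1}+\omega^2,
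\]
so that $S_k+u_\ast^2<\tau_k$. Let $\mathcal R_k=\{tv_k:t\ge1\}$ and $\beta_k(y)=\max\{0,1-\mathrm{dist}(y,\mathcal R_k)/\rho\}$. For small $\rho>0$, the $\beta_k$ have disjoint supports, and $\beta_k(tv_i)=0$ for all $t\ge0$ and $i\ne k$.

Write $y_j$ for the output in $w_j$, and let $\Gamma_{\mathrm y}(x)=\sum_jg_j|y_j|^2$. For $k<N$, let $\zeta_k(x)\in[0,1]$ be a Lipschitz function of $\Gamma_{\mathrm y}(x)^{1/2}$ that equals $0$ if $\Gamma_{\mathrm y}(x)\le S_k+u_\ast^2$ and $1$ if $\Gamma_{\mathrm y}(x)\ge\tau_k$. Set $\chi_k(x)=\beta_k(y_1)\zeta_k(x)$.

Let $\phi:\U\to\R^2$ be a Lipschitz curve with $\phi(0)=v_0$ and $\phi(u_\ast)=v_1$ whose values lie in $\mathcal R_0\cup\mathcal R_1\cup\{|y|^2\ge S_0\}$. Such a curve goes out along $\mathcal R_0$, follows a large circle, and returns along $\mathcal R_1$. Define
\[
 \Fy(x,u)=\chi_0(x)\phi(u)+\sum\nolimits_{k=1}^{N-1}\chi_k(x)v_{k+1}.
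\]
All factors are bounded, and $\Gamma_{\mathrm y}^{1/2}$ is a seminorm dominated by $B^{1/2}\|\cdot\|_\lambda$. Thus $\Fy$ has the stated Lipschitz properties. Also, $\Fy(x,u)=0$ whenever $y_1=0$.

\emph{Cost controllability.} If all $\chi_k(x)$ vanish, the zero input has zero cost. Otherwise exactly one $\chi_k(x)$ is positive. Apply $u_\ast$ once and zero afterwards. The successive outputs lie on the segments $[0,v_{k+1}],\dots,[0,v_N]$ and then vanish. Hence $V(x)\le u_\ast^2+S_k\le\Gamma_{\mathrm y}(x)\le\Gamma(x)$.

\emph{Closed loop.} Let $\mathcal T$ be the nonempty set of histories with $y_1\in\mathcal R_0$ and $|y_j|\ge1$ for all $j$. For $x\in\mathcal T$ we have $\Gamma_{\mathrm y}(x)\ge\tau_0$, so $\chi_0(x)=1$ and the first output is $\phi(u(0))$.

Suppose this output lies in $\mathcal R_1$. By~\eqref{eq:budget} and induction, the history after $k\in[1:N-1]$ steps has $\Gamma_{\mathrm y}\ge\tau_k$ and $\chi_k=1$. The next outputs are therefore $v_2,\dots,v_N$ regardless of the inputs, and $J_N\ge S_0$. By the choice of $\phi$, it follows that $J_N\ge S_0$ whenever the first output is outside $\mathcal R_0$.

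In contrast, the first $N$ inputs of $(0,u_\ast,0,0,\dots)$ produce $v_0,\dots,v_{N-1}$ at a cost of at most $1+u_\ast^2+S_0-\omega^2<S_0$. Minimizers exist by compactness, and each has its first output in $\mathcal R_0$. So the closed loop never leaves $\mathcal T$.
\end{proof}

Since $(\tau_k)$ is strictly decreasing, the remaining case $\tau_{N-1}=1$ concerns at most one horizon. We do not decide it. For the two most common profiles, the threshold is explicit.

\begin{corollary}\label{cor:explicit}
(a) For the profile~\eqref{eq:box}, let $q=\gamma/(1+\gamma)$ and write $N-1=a\nu+r$ with $r\in[0:\nu-1]$. Then
\begin{equation}\label{eq:boxtau}
 \tau_{N-1}=q^a(\gamma\nu-qr).
\end{equation}
In particular, if $\gamma\nu\ge1$, then
\[
 \Big|N^\star-1-\frac{\nu\log(\gamma\nu)}{\log(1+1/\gamma)}\Big|\le\nu .
\]
(b) For $g_j=\gamma\mu^{j-1}$ with $\mu\in[0,1)$, and $k\ge0$,
\begin{equation}\label{eq:geotau}
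 \tau_k=\frac{\gamma}{1-\mu}\Big(\frac{\gamma+\mu}{1+\gamma}\Big)^k .
\end{equation}
\end{corollary}
\begin{proof}
(a) Recursion~\eqref{eq:tau} reads $\tau_k=q\tau_{k-\nu}$ for $k\ge0$. Hence $\tau_{a\nu+r}=q^{a+1}(\gamma\nu+\nu-r)$, which is~\eqref{eq:boxtau}. For $a=\lfloor\log(\gamma\nu)/\log(1/q)\rfloor$, we get $\tau_{a\nu}\ge1>\tau_{(a+1)\nu}$, which gives the estimate.

(b) By~\eqref{eq:budget}, $\tau_{k+1}=\mu\tau_k+\gamma(\tau_k-\tau_{k+1})$.
\end{proof}

For the profile~\eqref{eq:box}, the plant in Theorem~\ref{thm:sharp} depends on the history only through the last $\nu$ outputs, and $V\le\gamma|\tilde x|^2$. It thus belongs to the class considered in~\cite{Bold}, so~\eqref{eq:boxtau} is sharp for that class too.

In the limit of vanishing error, the horizon condition of~\cite{Bold} is~\eqref{eq:horizon} for the profile $\bar\gamma(1-1/\nu)^{j-1}$, where $\bar\gamma$ is the cost bound relative to the storage function used there. That function has weights $1-(j-1)/\nu\le(1-1/\nu)^{j-1}$, so the profile is admissible and Theorem~\ref{thm:main} contains~\cite[Thm.~2]{Bold}. For identity weights, $\bar\gamma=\nu\gamma$. As $\nu\to\infty$, the horizon of~\cite{Bold} is then asymptotic to $2\gamma\nu^2\log\nu$, whereas $N^\star\sim\nu\log\nu/\log(1+1/\gamma)$.

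\section{Nearest neighbors: Data-driven models}\label{sec:data}
We now verify the assumptions for a plant
\begin{equation}\label{eq:ss}
 z(k+1)=f(z(k),u(k)),\qquad y(k)=h(z(k)),
\end{equation}
whose state $z\in\R^n$ is never measured. The maps $f$ and $h$ are Lipschitz, vanish at the origin, and are differentiable there. The set $\U$ is a compact neighborhood of zero.

A \emph{run} is a finite trajectory from $z=0$ with inputs in $\U$. Let $\Omega$ be the set of histories of runs, padded with zeros. Prepending zero inputs to a run does not change its history. Each $x\in\Omega$ determines the final state $z(x)$, and $\Fy(x,u)=h(f(z(x),u))$. Thus the controller takes over after arbitrary admissible inputs have moved the plant away from rest.

\begin{assumption}\label{as:state}
The reachable set $z(\Omega)$ is bounded, and the linearization $(f_z,f_u)$ at the origin is stabilizable. There are $b,c>0$ and $\mu\in(0,1)$ such that, for all $x,x'\in\Omega$,
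\begin{align}
 V(x)&\le b|z(x)|^2,\label{eq:stab}\\
 |z(x)-z(x')|^2&\le c\|x-x'\|_\mu^2 .\label{eq:det}
\end{align}
\end{assumption}

Inequality~\eqref{eq:stab} is cost controllability in terms of the state. Inequality~\eqref{eq:det} follows from the exponential form of incremental input/output-to-state stability, a standard detectability notion~\cite{SontagWang,KMA}.

Choose $H$ such that $\Lambda=f_z+f_uH$ is Schur. Fix $\lambda<\eta<1$ with $\lambda$ larger than $\mu$ and larger than the squared spectral radius of $\Lambda$. Then Assumption~\ref{as:cost} holds with $g_j=bc\mu^{j-1}$, and $\Fy$ has a Lipschitz constant $L$ with respect to $\|x\|_\lambda+|u|$.

An experiment applies inputs $\theta=(u(0),\dots,u(K))\in\Theta=\U^{K+1}$ to the plant at rest. It records the history $\xi(\theta)$ at time $K$, the input $v(\theta)=u(K)$, and the output $\psi(\theta)=y(K+1)$. Experiments $\theta_1,\dots,\theta_D$ have fill distance $\Delta=\max_{\theta\in\Theta}\min_i|\theta-\theta_i|$.

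To obtain a proportional bound from finitely many data, we also use scaled copies of the small experiments. Given $r>0$, call $(i,t)$ \emph{admissible} if $t=1$, or if $|\theta_i|\le r$ and $t\in[0,1]$. Let $\Pi_k$ keep the first $k$ entries of a history and set the others to zero, with $\Pi_\infty$ the identity. The model of lag $\nu$ is
\begin{equation}\label{eq:nn}
 \Fy^\eps(x,u)=t\,\psi(\theta_i),
\end{equation}
where $(i,t)$ is an admissible pair minimizing
\[
 E(i,t)=\sqrt\lambda\,\|\Pi_\nu x-t\xi(\theta_i)\|_\lambda+|u-tv(\theta_i)| .
\]
Ties are broken lexicographically. Like moving horizon estimation~\cite{Rawlings}, this rule fits a plant trajectory to a recent window. It is generally discontinuous, which Theorem~\ref{thm:main} permits.

\begin{theorem}\label{thm:data}
Let the plant~\eqref{eq:ss} satisfy Assumption~\ref{as:state}. For every $\eps\in(0,\frac12]$ there is $\nu_0=O(\log(1/\eps))$ with the following property. For each $\nu\ge\nu_0$ there are $K\in\N$ and $r,\Delta_0>0$ such that the model~\eqref{eq:nn} satisfies Assumption~\ref{as:model} whenever $\Delta\le\Delta_0$.

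If $\eps$ is sufficiently small, Algorithm~\ref{alg} with such a model and any horizons
\begin{equation}\label{eq:sshorizon}
 N_k>1+\frac{\log(bc)-\log(1-\mu)}{\log(1+bc)-\log(\mu+bc)}
\end{equation}
gives $|z(k)|\le C\rho^k\|x(0)\|$ for all $x(0)\in\Omega$. The tolerance and the constants $C$ and $\rho<1$ are independent of the lag, the data and the horizons.
\end{theorem}
\begin{proof}
Let $\delta\in(0,1]$ be so small that
\[
 \beta\coloneqq\frac{38\,\delta}{\sqrt\lambda\,(\sqrt\eta-\sqrt\lambda)}\le1 .
\]
Let $\nu$ satisfy $(\lambda/\eta)^{\nu/2}\le\delta$. Then
\begin{equation}\label{eq:trunc}
 \|x-\Pi_\nu x\|_\lambda\le\delta\|x\|\qquad\forall x\in X.
\end{equation}

\emph{Step 1: runs of bounded length suffice.} We find $K$ such that for every $\bar x\in\Omega$ there are a run of length $K$, with history $x^\circ$, and an index $\nu\le k\le\infty$ with
\begin{equation}\label{eq:short}
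 \|x^\circ-\Pi_k\bar x\|_\lambda\le\delta\|\bar x\|_\lambda .
\end{equation}
Write $\bar x=(w_1,w_2,\dots)$, and let $z_k$ be the state $k$ steps before the end of its run. By~\eqref{eq:det}, $|z_k|^2\le c\sum_{j>k}\mu^{j-k-1}|w_j|^2$. Consequently,
\[
 \sum\nolimits_{k\ge0}\lambda^k|z_k|^2\le C_1\|\bar x\|_\lambda^2,
 \qquad C_1=\frac{c}{1-\mu/\lambda}.
\]
For any $K_1>\nu$, some $k\in[\nu:K_1]$ thus satisfies $\lambda^k|z_k|^2\le C_1\|\bar x\|_\lambda^2/(K_1-\nu)$.

Let $\bar u(0),\dots,\bar u(k-1)$ be the last $k$ inputs of $\bar x$. Apply the inputs $\bar u(i)-H\Lambda^iz_k$ to the plant at rest, and call the resulting history $x^\circ$. For fixed $K_1$, both input sequences and $z_k$ are $O(\|\bar x\|_\lambda)$, so the new inputs lie in $\U$ when $\|\bar x\|_\lambda$ is small. For the linearized plant, the two states differ by $\Lambda^iz_k$ after $i$ steps. The pair generated by input $i$ has weight $\lambda^{k-i-1}$, and $\sum_{i\ge0}\lambda^{-i}|\Lambda^i|^2<\infty$. Differentiability at the origin therefore gives
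\[
 \|x^\circ-\Pi_k\bar x\|_\lambda\le C_2\lambda^{k/2}|z_k|+o(\|\bar x\|_\lambda).
\]
Here $C_2$ is independent of $k$ and $K_1$, and the remainder is uniform over $k\le K_1$. Choose $K_1$ large and then $r_1>0$ small. This proves~\eqref{eq:short} for $\|\bar x\|_\lambda\le r_1$.

The entries of histories in $\Omega$ are uniformly bounded, so $\Omega$ is totally bounded in $\|\cdot\|_\lambda$. A finite $\delta r_1$-net in $\Omega$ gives~\eqref{eq:short} with $k=\infty$ for $\|\bar x\|_\lambda>r_1$. Take $K\ge K_1$ larger than the lengths of the runs in this net, and prepend zeros to shorter runs.

\emph{Step 2: choice of the data.} Let $\Phi=(\xi,v,\psi)$, measured by $|\Phi|_\ast=\|\xi\|_\lambda+|v|+|\psi|$, and let $\sigma(\theta)=\|\xi(\theta)\|_\lambda+|v(\theta)|$. We choose $r$ and $\Delta_0$ so that every admissible pair satisfies $t\theta_i\in\Theta$ and
\begin{equation}\label{eq:R1}
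 |t\Phi(\theta_i)-\Phi(t\theta_i)|_\ast\le\delta t\sigma(\theta_i),
\end{equation}
and so that every $\theta\in\Theta$ has an admissible pair with
\begin{equation}\label{eq:R2}
 |t\Phi(\theta_i)-\Phi(\theta)|_\ast\le\delta\sigma(\theta).
\end{equation}
The map $\Phi$ has a Lipschitz constant $L_\Phi$, vanishes at zero, and is differentiable there. Given $\delta'\in(0,1]$, choose $r$ such that the ball $|\theta|\le r$ lies in $\Theta$ and $|\Phi(\theta)-\Phi'(0)\theta|_\ast\le\delta'|\theta|$ on it. The left side of~\eqref{eq:R1} is then at most $2\delta't|\theta_i|$.

Put $\Delta_0=\delta'r/2$. Every $\theta$ has an admissible pair with $|t\theta_i-\theta|\le\delta'|\theta|$. Indeed, take $t=1$ if $|\theta|\ge r/2$. If $0<|\theta|<r/2$, take $t=2|\theta|/r$ and the experiment closest to $\theta/t$. If $\theta=0$, take $t=0$ and the experiment closest to zero. For this pair, the left side of~\eqref{eq:R2} is at most $(4+L_\Phi)\delta'|\theta|$. All inputs of $\theta$ appear in $(\xi(\theta),v(\theta))$, so $|\theta|\le C_3\sigma(\theta)$ with $C_3$ independent of $\delta'$. A small $\delta'$ thus gives both inequalities.

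\emph{Step 3: invariance and accuracy.} Let $\Omega^\eps$ consist of all $x\in X$ for which some $\bar x\in\Omega$ satisfies $\|x-\bar x\|_\lambda\le\beta\|x\|$. Let $\pi(x)$ be such a point, with $\pi(x)=x$ on $\Omega$.

Fix $x\in\Omega^\eps$ and $u\in\U$, and put $\bar x=\pi(x)$ and $s=\|x\|+|u|$. Then $\|\bar x\|_\lambda\le2s$. Take $x^\circ$ and $k$ from Step~1. Since $\Pi_k$ is nonexpansive and fixes $\Pi_\nu x$, inequalities~\eqref{eq:trunc} and~\eqref{eq:short} give
\[
 \|\Pi_\nu x-x^\circ\|_\lambda\le\|\Pi_\nu x-\bar x\|_\lambda+2\delta s
 \le\beta\|x\|+3\delta s .
\]
Let $\theta$ consist of the inputs of $x^\circ$ followed by $u$. Then $\sigma(\theta)\le5s$. By~\eqref{eq:R2}, the minimizing pair $(i,t)$ satisfies
\[
 E(i,t)\le\sqrt\lambda\,\beta\|x\|+8\delta s\le9s .
\]
In particular, $t\sigma(\theta_i)\le s+E(i,t)/\sqrt\lambda\le10s/\sqrt\lambda$. Put $x'=\xi(t\theta_i)\in\Omega$ and $u'=tv(\theta_i)\in\U$. From~\eqref{eq:trunc} and~\eqref{eq:R1} we obtain
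\begin{multline}\label{eq:key}
 \sqrt\lambda\,\|x-x'\|_\lambda+|u-u'|+|\Fy^\eps(x,u)-\Fy(x',u')|\\
 \le\sqrt\lambda\,\beta\|x\|+19\delta s/\sqrt\lambda .
\end{multline}
Let $x^+=\Fx^\eps(x,u)$. The left side of~\eqref{eq:key} bounds $\|x^+-\Fx(x',u')\|_\lambda$. By~\eqref{eq:shift}, $\|x\|\le\|x^+\|/\sqrt\eta$ and $s\le2\|x^+\|/\sqrt\eta$. By the definition of $\beta$, the right side is therefore at most $\beta\|x^+\|$. Hence $x^+\in\Omega^\eps$.

Moreover, \eqref{eq:key}, the bound $\|x-\bar x\|_\lambda\le\beta s$ and the Lipschitz continuity of $\Fy$ give
\[
 |\Fy^\eps(x,u)-\Fy(\bar x,u)|\le C_4\delta s,
\]
where $C_4$ depends only on $L,\lambda,\eta$. Assumption~\ref{as:model} follows when $\delta$ is a sufficiently small fixed multiple of $\eps$. The condition on $\nu$ then gives $\nu_0=O(\log(1/\eps))$.

By~\eqref{eq:geotau}, condition~\eqref{eq:sshorizon} means $N_k\ge N^\star$. The last claim follows from Theorem~\ref{thm:main} with $N=N^\star$ and from $|z(x)|^2\le c\|x\|^2$.
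\end{proof}

\section{Numerical examples}\label{sec:example}
\emph{Finite lag.} For identity weights and the cost bound $\gamma=5$, the formulas above give the following smallest certified horizons. The condition of~\cite{Bold} is evaluated at zero model error.
\begin{center}
\begin{tabular}{l|rrrr}
Lag $\nu$ & 1 & 2 & 5 & 10\\\hline
\cite[Thm.~2]{Bold} & 10 & 66 & 627 & 3168\\
Theorem~\ref{thm:main} & 10 & 27 & 90 & 216
\end{tabular}
\end{center}
The case $\tau_{N-1}=1$ does not occur here. By Theorem~\ref{thm:sharp}, no entry in the last row can be lowered.

\emph{No finite lag.} Let $\mathrm{sat}$ denote saturation to $[-1,1]$, let $Q=R=1$ and $\U=[-2,2]$, and consider
\[
 z^+=\tfrac12z+\mathrm{sat}(z)+u,\qquad y=\mathrm{sat}(z).
\]
The origin is unstable in open loop. From rest, apply $a\in(1,2]$ followed by $\nu$ zeros. The last $\nu$ pairs $(y,u)$ all equal $(1,0)$, yet the input $-2$ then produces the output $-2^{-\nu-1}(2-a)$, which depends on $a$. Hence no NARX representation of finite lag exists, and~\cite[Thm.~2]{Bold} does not apply.

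All reachable states satisfy $|z|\le6$, and the linearization $(\frac32,1)$ is controllable. The feedback $u=-y$ halves the state at each step, which gives~\eqref{eq:stab} with $b=5/3$. With $w_j=(y_j,u_j)$, we have
\[
 z(x)=u_1+\sum\nolimits_{j\ge2}2^{1-j}(2y_j+u_j).
\]
The Cauchy--Schwarz inequality gives~\eqref{eq:det} with $c=6$ and $\mu=1/2$. By Theorem~\ref{thm:data}, one finite-lag model, learned from finitely many experiments, yields exponential convergence for every horizon $N\ge66$.

\section{Conclusions}\label{sec:conclusions}
A renewal equation determines the worst-case stabilizing horizon of input/output MPC, up to one borderline case. From that horizon on, a single proportional error tolerance ensures exponential stability, without continuity of the model or a finite lag of the plant. Sharpness concerns the horizon over a class of plants, and an individual plant may need much less. We have not optimized the tolerance or bounded the number of experiments. Noisy data and output constraints are left for future work.

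\end{document}
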